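\documentclass[11pt,reqno]{amsart}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\Prob}{\mathsf P}
\newcommand{\Expect}{\mathsf E}
\newcommand{\Pibar}{\overline\Pi}
\newcommand{\M}{\mathcal M}

\begin{document}

\title[Cartel Prices Without Collusion]{Cartel Prices Without Collusion:\\ A Fourth-Power Law for Least Squares Pricing in a Duopoly}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cho and Williams (2024) argue that duopolists who estimate each other's reaction functions earn more than the Nash profit, because the large deviation cost of escaping the equilibrium stays bounded as exploration vanishes. We sharpen both conclusions for a symmetric linear duopoly in which both firms use the reaction function specification and start at the Nash equilibrium. Let the exploration scale $\sigma$ tend to zero, with initial gain $\lambda=o(\sigma^2)$. If $\sigma^4/\lambda\to0$, then with probability tending to one prices jump to the cartel level and stay long enough for average profits to approach the cartel profit. With a decreasing gain and fast enough decay of exploration, they stay near that level forever. If the gain is constant and $\sigma^4/\lambda\to\infty$, then leaving the equilibrium and reaching the cartel within $T/\lambda$ periods both have probability $\exp\{-(c_T+o(1))\sigma^4/\lambda\}$, where $c_T$ is the value of an explicit control problem. We also show that the original profit claim can fail when exploration vanishes slowly.
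\end{abstract}

\maketitle

\section{Introduction}

The Preventing Algorithmic Collusion Act, introduced in the United States Senate in 2024, was aimed at pricing software that draws on competitors' nonpublic data. A rule of this kind leaves untouched the algorithms that look only at posted prices. How much the omission matters depends on how likely such algorithms are to leave the competitive price, how high they go, and how long they stay. We study these questions in the duopoly model of \citet{CW}.

In that model each myopic firm regresses its rival's price on its own, best responds to the fitted line, and adds an independent exploration shock. It also entertains a second specification, in which the rival does not react, and averages the two recommendations. The main result of Cho and Williams, their Proposition 5.7, asserts that when exploration vanishes, the average profit of the reaction function specification exceeds the Nash profit $\Pi^N$ with probability tending to one. It rests on their Lemma 5.6, which says that the large deviation rate for escaping the Nash equilibrium stays bounded as exploration vanishes. Their computations suggest more: the rate appears to go to zero, and escapes appear to end near the cartel price.

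We prove sharp versions of these statements when both firms use the reaction function specification and start from Nash beliefs. Write $\lambda$ for the initial gain and $\sigma$ for the initial scale of exploration, and let $\sigma\to0$ with $\lambda=o(\sigma^2)$. The outcome is decided by the ratio $\sigma^4/\lambda$.
\begin{enumerate}
\item If $\sigma^4/\lambda\to0$, escapes are not rare. Prices jump to the cartel level after a number of periods of order $(\sigma/\lambda)^{4/3}$, and we identify the limit law of this delay. Average profits then approach the full cartel profit $\Pi^C$. If the gain falls like $1/t$ and the exploration variance falls like $t^{-\gamma}$ with $\gamma>2$, then with probability tending to one prices remain near the cartel level forever (Theorem \ref{thm:cartel}).
\item If the gain is constant and $\sigma^4/\lambda\to\infty$, the escape rate over $T/\lambda$ periods is $(c_T+o(1))\sigma^4$. To this order it costs no more to reach the cartel than to leave a small neighborhood of the equilibrium. At the boundary between the two regimes, the escape time converges to the explosion time of a diffusion (Theorem \ref{thm:rate}).
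\end{enumerate}
The shocks may have any sub-Gaussian law, and the two firms' variances may stand in any fixed ratio.

Some restriction on exploration is needed. For the full averaging algorithm with any weights, we show that exploration which vanishes slowly and is large relative to the gain keeps the average profit of the reaction function specification \emph{below} $\Pi^N$ with high probability (Proposition \ref{prop:fail}). So Proposition 5.7 of Cho and Williams does not hold for every vanishing exploration sequence.

Our two theorems also differ in scope from their claims. We hold the specification fixed, for a reason given in Section \ref{sec:avg}. Our probabilities tend to one as the initial gain and exploration shrink, rather than as time passes at fixed parameters. We analyze the first collusive episode, and prove nothing about how episodes end or recur.

Escapes in this duopoly were first observed by \citet{W01}. The large deviation approach to learning is developed in \citet{Sargent}, \citet{CWS} and \citet{W19}, and related duopoly escapes are studied by \citet{JS} and \citet{ES}. That approach sends the gain to zero at a fixed noise level, and the resulting control problem is usually solved numerically. \citet{KBS} question, in a monetary model, whether it describes escape times at realistic gains. Our threshold says when it does in the present model. The starting point of our scaling is Lemma B.2 of \citet{CW}, which places the onset of self-reinforcing beliefs at slopes of order $\sigma^2$.

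Because demand is linear, regressing the rival's price on one's own is equivalent to fitting a demand curve that omits the rival. This rule is studied by \citet{CHK} and in several recent papers. \citet{WZ}, who allow demand shocks, prove convergence to Nash prices under persistent exploration and find a continuum of candidate limits under weaker exploration. \citet{LW} obtain conjectural variations equilibria from correlated experiments. Closest to us are \citet{BFW}, who analyze the deterministic fluid limit that follows a single exploration phase. With identical exploration and vanishing variance, they obtain the monopoly price from an initial mean below the Nash price, while a market that starts at the Nash price stays there. We retain the sampling error that the fluid limit removes, and obtain the cartel price from that very starting point. Our persistence argument uses their observation that price movements of a common sign keep that sign, in a quantitative form that survives continued exploration.

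Sections 2 and 3 describe the market and the algorithm. Section 4 explains the mechanism informally, and Section 5 states the two theorems. Section 6 turns to model averaging, and Section 7 concludes. Proofs are in the appendix.

\section{Baseline Model}

Two firms with zero costs face demands
\[
q_i=A-Bp_i+Cp_j,\qquad i\ne j\in\{1,2\},
\]
where $A>0$ and $B>C>0$. The Nash and cartel prices are $p^N=A/(2B-C)$ and $p^C=A/(2(B-C))$. The corresponding profits per firm are $\Pi^N<\Pi^C$.

Under the reaction function specification $\M^1$, firm $i$ believes that $p_j=\alpha_0+\alpha_1p_i$. Its best response to the belief $\alpha=(\alpha_0,\alpha_1)$ is
\[
b(\alpha)=\frac{A+C\alpha_0}{2(B-C\alpha_1)}\qquad\text{if }\alpha_1<B/C.
\]
For other beliefs $b$ may be any measurable rule. The constant specification $\M^0$ imposes $\alpha_1=0$. The belief $\alpha^N=(p^N,0)$ supports $p^N$, and the belief $\alpha^C=(0,1)$ supports $p^C$.

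Let $\kappa=C/(2B)\in(0,1/2)$. \emph{We choose the unit of price so that $\kappa p^N=1$.} Then $\Delta:=p^C-p^N=1/(1-2\kappa)$.

\section{Dynamics of the Algorithm}

\subsection{Layout}

In period $t$ firm $i$ charges
\[
p_{i,t}=b(\alpha_{i,t-1})+\epsilon_{i,t},\qquad \epsilon_{i,t}=\sigma_t\sqrt{v_i}\,z_{i,t}.
\]

\begin{assumption}
The constants $v_1,v_2>0$ are fixed and $v_1v_2=1$. The $z_{i,t}$ are i.i.d.\ across firms and dates. Their law is fixed, has mean zero and variance one, and satisfies $\Expect e^{hz}\le e^{K_0h^2}$ for some $K_0$ and all real $h$.
\end{assumption}

Beliefs follow recursive least squares. With $\phi_{i,t}=(1,p_{i,t})^\top$,
\begin{align*}
R_{i,t}&=R_{i,t-1}+\lambda_t(\phi_{i,t}\phi_{i,t}^\top-R_{i,t-1}),\\
\alpha_{i,t}&=\alpha_{i,t-1}+\lambda_tR_{i,t}^{-1}\phi_{i,t}(p_{j,t}-\phi_{i,t}^\top\alpha_{i,t-1}).
\end{align*}
Cho and Williams display this recursion with $R_{i,t-1}^{-1}$. We use the dating that gives exact least squares, as they do in their Appendix B. Average profit obeys
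\[
\Pibar^1_{i,t}=\Pibar^1_{i,t-1}+\lambda_t(p_{i,t}q_{i,t}-\Pibar^1_{i,t-1}).
\]
We consider two schedules for the gain and for exploration:
\begin{align*}
\text{constant:}&\quad \lambda_t=\lambda,\quad \sigma_t=\sigma;\\
\text{decreasing:}&\quad \lambda_t=\frac{\lambda}{1+\lambda t},\quad \sigma_t^2=\frac{\sigma^2}{(1+\lambda t)^{\gamma}},\quad\text{with $\gamma\ge0$ fixed}.
\end{align*}
The second is the gain $1/t$ with the clock started at $1/\lambda$. The algorithm starts at the Nash stationary point:
\[
\alpha_{i,0}=\alpha^N,\qquad R_{i,0}=\begin{bmatrix}1&p^N\\p^N&(p^N)^2+v_i\sigma^2\end{bmatrix},\qquad \Pibar^1_{i,0}=\Pi^N.
\]
The weight left on this initial condition at date $t$ is $D_t=\prod_{u=1}^t(1-\lambda_u)$. If the initial shocks have standard deviations $\varsigma_1,\varsigma_2$ in the original price units, then $\sigma=\sqrt{\varsigma_1\varsigma_2}/(\kappa p^N)$.

\subsection{Means and Covariances}

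The normal equations read
\[
R_{i,t}\alpha_{i,t}=(1-\lambda_t)R_{i,t-1}\alpha_{i,t-1}+\lambda_t\phi_{i,t}p_{j,t}.
\]
Both beliefs are therefore functions of the weighted mean $m_t$ and the weighted covariance matrix $V_t$ of past prices:
\[
\alpha_{i,t}=(m_{j,t}-a_{i,t}m_{i,t},\ a_{i,t}),\qquad a_{i,t}=V_{12,t}/V_{ii,t}.
\]
Here $m_0=(p^N,p^N)$ and $V_0=\sigma^2\operatorname{diag}(v_1,v_2)$. Put $x_{i,t}=m_{i,t}-p^N$, and let $d_{i,t}=b(\alpha_{i,t})-m_{i,t}$ be the gap between a firm's target price and its mean price. Then
\begin{equation}\label{eq:rec}
y_t:=p_t-m_{t-1}=d_{t-1}+\epsilon_t,\qquad x_t=x_{t-1}+\lambda_ty_t,\qquad V_t=(1-\lambda_t)(V_{t-1}+\lambda_ty_ty_t^\top).
\end{equation}
Whenever $2\kappa a_i<1$,
\begin{equation}\label{eq:F}
d_i=F(a_i,x_i,x_j):=\frac{a_i(1+\kappa x_i)+\kappa x_j-x_i}{1-2\kappa a_i}.
\end{equation}

\section{Motivation and Mechanism}

This section is informal, and the proofs do not use it. Take $v_1=v_2=1$ and ignore the movement of the means. Near the equilibrium $V_{ii}\approx\sigma^2$ and $d_i\approx a_i$, so the common slope follows
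\[
a_t-a_{t-1}\approx\lambda\left(a_{t-1}^2/\sigma^2-a_{t-1}+z_{1,t}z_{2,t}\right).
\]
The first term is the correlation that the firms create by acting on their beliefs. It overtakes the second once the slope exceeds $\sigma^2$. The third term produces sampling errors of order $\sqrt\lambda$. An escape thus requires an error of about $\sigma^2/\sqrt\lambda$ standard deviations, and this is the source of the ratio $\sigma^4/\lambda$. When escapes are rare the means move as fast as the slope, so the exact constant must account for them.

Two further forces determine where the escape ends. The firm with the lower price variance has the higher estimated slope, so it moves its price more, and the two slopes are pulled together. Also $a_1a_2\le1$, since this product is a squared correlation. The first force steers the market to the symmetric cartel belief, and the second stops it there.

Figure 1 of \citet{CW} uses $A=B=1$, $C=0.7$, gain $0.01$ and shock variance $0.0025$. In our units this gives $\sigma^4/\lambda\approx0.12$, which suggests that the episodes in that figure are ordinary fluctuations rather than large deviations.

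\section{Analysis}

Fix $\mu\in(0,1/2)$, and define the dates of escape and of arrival:
\[
\tau^N=\inf\{t:\max_i|\alpha_{i,t}-\alpha^N|\ge\mu\},\qquad
\tau^C=\inf\{t:\max_i|\alpha_{i,t}-\alpha^C|\le\mu\}.
\]
Clearly $\tau^N\le\tau^C$. Limits are taken along any sequence of parameters $(\lambda,\sigma)$ with the stated properties. We write $W$ for a standard Brownian motion.

\subsection{The Limit System}

For $\theta\in\{0,1\}$ and a continuous input $w$ with $w(0)=0$, consider
\begin{equation}\label{eq:limit}
X(s)=\int_0^s(\delta_1\delta_2-\theta X)\,du+w(s),\qquad \xi_i(s)=\theta\int_0^s\delta_i\,du,\qquad \delta_i=\frac X{v_i}+\kappa\xi_j-\xi_i.
\end{equation}
The variables $X$, $\xi$ and $\delta$ are magnified versions of $V_{12}$, $x$ and $d$. Let $\zeta_\theta(w)\in(0,\infty]$ be the explosion time of the solution. Let $\mathcal A(w)=\frac12\int_0^T\dot w^2\,ds$ if $w$ is absolutely continuous, and $\mathcal A(w)=\infty$ otherwise. Define
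\[
c_T=\inf\{\mathcal A(w):\zeta_1(w)\le T\}.
\]
This constant depends only on $T$, $\kappa$ and $v_1$.

\begin{lemma}\label{lem:limit}
\begin{enumerate}
\item[(a)] If $\zeta_\theta(w)<\infty$, there are times $s_n\uparrow\zeta_\theta(w)$ with $X(s_n)\to+\infty$ and $|\xi(s_n)|/X(s_n)\to0$.
\item[(b)] For every $T>0$ we have $0<c_T<\infty$ and $c_T=\inf\{\mathcal A(w):\zeta_1(w)<T\}$.
\item[(c)] If $v_1=v_2$, then $c_T\ge\frac13(2-\kappa)^3$ for every $T$, and $c_T\le\frac34(2-\kappa)^3$ for all large $T$.
\item[(d)] The time $\zeta_0(W)$, at which $dX=X^2ds+dW$ explodes from $X(0)=0$, is almost surely finite.
\end{enumerate}
\end{lemma}

\subsection{Cartel Prices and Profits}

Our main result replaces the inequality $\Pibar^1_{i,t}>\Pi^N$ by an approximation to the whole path of average profits.

\begin{theorem}\label{thm:cartel}
Suppose that $\sigma\to0$, $\lambda/\sigma^2\to0$ and $\sigma^4/\lambda\to0$, under either schedule. Fix $\beta\in(0,1)$ and let $t^*=\min\{t:D_t<\sigma^\beta\}$. Under the decreasing schedule with $\gamma>2$, let $t^*=\infty$ instead. Then, for $i=1,2$:
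\begin{enumerate}
\item[(a)] $(\lambda/\sigma)^{4/3}(\tau^N,\tau^C)$ converges in distribution to $(\zeta_0(W),\zeta_0(W))$.
\item[(b)] For any deterministic dates $t_*<t^*$ with $(\lambda/\sigma)^{4/3}t_*\to\infty$,
\[
\sup_{t_*\le t<t^*}|p_{i,t}-p^C|\to0\quad\text{in probability}.
\]
\item[(c)] Average profits satisfy
\[
\sup_{t<t^*}\left|\Pibar^1_{i,t}-D_t\Pi^N-(1-D_t)\Pi^C\right|\to0\quad\text{in probability}.
\]
\end{enumerate}
In particular, under the decreasing schedule with $\gamma>2$, for every $\eta>0$,
\[
\Prob\Big(\liminf_{t\to\infty}\Pibar^1_{i,t}>\Pi^C-\eta\Big)\to1.
\]
\end{theorem}

The delay $(\sigma/\lambda)^{4/3}$ is a vanishing fraction of the algorithm's initial memory $1/\lambda$. The episode lasts an unbounded multiple of that memory: $t^*\sim\beta\lambda^{-1}\log(1/\sigma)$ under the constant schedule, and $t^*\sim\lambda^{-1}\sigma^{-\beta}$ under the decreasing schedule with $\gamma\le2$.

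\subsection{Large Deviations}

The second theorem covers the remaining values of $\sigma^4/\lambda$ when the gain is constant.

\begin{theorem}\label{thm:rate}
Consider the constant schedule and let $\sigma\to0$.
\begin{enumerate}
\item[(a)] If $\lambda/\sigma^4\to\nu_0^2\in(0,\infty)$, then $\lambda(\tau^N,\tau^C)$ converges in distribution on $[0,\infty]^2$ to $(\zeta_1(\nu_0W),\zeta_1(\nu_0W))$.
\item[(b)] If $\sigma^4/\lambda\to\infty$, then for every $T>0$,
\[
\lim\frac{\lambda}{\sigma^4}\log\Prob(\tau^N\le T/\lambda)=\lim\frac{\lambda}{\sigma^4}\log\Prob(\tau^C\le T/\lambda)=-c_T.
\]
Moreover $\sigma^{-2}\big(\Pibar^1_{i,\lfloor T/\lambda\rfloor}-\Pi^N\big)\to-Bv_i(1-e^{-T})$ in probability.
\end{enumerate}
\end{theorem}

Part (b) lets $\lambda$ vanish arbitrarily fast. By a diagonal argument it therefore applies to the finite horizon rate
\[
\bar S_T(\sigma)=\limsup_{\lambda\to0}\big\{-\lambda\log\Prob(\tau^N\le T/\lambda)\big\},
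\]
the notion of rate in Theorem E.1 of \citet{CW}. The same holds with $\liminf$. We obtain
\[
\bar S_T(\sigma)=(c_T+o(1))\,\sigma^4\qquad\text{as }\sigma\to0.
\]
The leading term does not depend on the law of the shocks. Nor does it depend on the radius $\mu$, which accounts for the flat stretch in the rate functions that Cho and Williams compute.

\section{Analysis of Model Averaging}\label{sec:avg}

In the full algorithm of Cho and Williams, firm $i$ has two recommendations. The first, $b^0_{i,t}$, is the best response to the running mean of its rival's price. The second is $b^1_{i,t}=b(\alpha_{i,t-1})$. With weight $\pi_{i,t-1}$ on $\M^1$, the firm charges
\[
p_{i,t}=(1-\pi_{i,t-1})b^0_{i,t}+\pi_{i,t-1}b^1_{i,t}+\epsilon_{i,t}.
\]
The regressor is now $p^1_{i,t}=b^1_{i,t}+\epsilon_{i,t}$, and $\Pibar^1_{i,t}$ averages $p^1_{i,t}(A-Bp^1_{i,t}+Cp_{j,t})$. We start the running means at $p^N$ and everything else as before.

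\begin{proposition}\label{prop:fail}
Let the weights be any adapted processes in $[0,1]$, and let $\lambda_t=\lambda/(1+\lambda t)$. Fix $\gamma\in(0,1/2)$. Let $\sigma_t$ be deterministic and nonincreasing, with $\sigma_0=\sigma$ and with $\sigma_t^2(1+\lambda t)^\gamma$ nondecreasing. If $\sigma\to0$ and $\sigma^4/\lambda\to\infty$, then
\[
\Prob\big(\Pibar^1_{i,t}<\Pi^N\text{ for all }t\ge1/\lambda\big)\to1.
\]
\end{proposition}

For example, $\sigma_t^2=\sigma^2/(1+\frac14\log(1+\lambda t))$ tends to zero and satisfies Assumption 5.1 of Cho and Williams. Yet for a suitable fixed pair $(\lambda,\sigma)$, the quantity $\limsup_t\Prob(\Pibar^1_{i,t}>\Pi^N)$ is as small as we please.

We do not claim that the weights converge to one. Under the rule in Section 3.1 of \citet{CW}, each recommendation is scored against the rival's realized price, so the one closer to the static best response scores higher. The best response to $p^C$ is $p^N+\kappa\Delta$. During a cartel episode $b^1_i\approx p^C$ misses it by about $(1-\kappa)\Delta$, while $b^0_i$ misses it by at most about $\kappa\Delta$. That rule thus favors $\M^0$ in the very periods when $\M^1$ benefits both firms. This is why our theorems take the specification as given.

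\section{Conclusion}

For two least squares pricing algorithms that start at the Nash equilibrium, with small exploration and $\lambda=o(\sigma^2)$, the ratio $\sigma^4/\lambda$ separates markets where cartel prices are rare from markets where they are nearly certain. Within this range, a market can move into the second group simply because its firms experiment less. Two questions remain open: the long-run fraction of time spent near the cartel price under a constant gain, and the long-run outcome under the decreasing schedule when $1/2\le\gamma\le2$.

\appendix

\section{Proof of Lemma \ref{lem:limit}}

Throughout the appendix, $K$ is a constant that may change from line to line and does not depend on $\lambda$, $\sigma$ or the date. We write $f\asymp g$ when $1/K\le f/g\le K$.

(a) Write $\zeta=\zeta_\theta(w)$. Since $\xi$ solves a linear equation driven by $X$, the function $X$ is unbounded on $[0,\zeta)$. Let $s_n$ be the first time that $|X|=n$, so that $s_n\uparrow\zeta$. For each $s'<\zeta$, Gronwall's inequality gives
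\[
\sup_{s\le s_n}|\xi(s)|\le K(s')+Kn(\zeta-s'),
\]
with the second constant independent of $s'$. Hence this supremum is $o(n)$. For large $n$, the drift $\delta_1\delta_2-\theta X$ is therefore positive during the last passage of $|X|$ from $n/2$ to $n$. During that passage $X$ can fall by at most $2\sup_{[0,\zeta]}|w|$. So $X(s_n)=+n$ for large $n$.

(b) The input $w=0$ gives the zero solution. By continuous dependence on $w$, there is no explosion by time $T$ when $\sup_{[0,T]}|w|$ is small. Since $\sup_{[0,T]}w^2\le2T\mathcal A(w)$, we get $c_T>0$.

Choose $\eta$ small and then $M>3/T$ large. In the set $\{X\ge M,\ |\xi|\le\eta X\}$, the unforced system has $\dot X\ge X^2/2$ and $|\dot\xi|\le KX<\eta\dot X$. The set is thus invariant, and solutions in it explode within time $2/M$. To enter it, prescribe $X(s)=M^2s$ on $[0,1/M]$. The resulting $\xi$ is bounded independently of $M$, and the $\dot w$ required by \eqref{eq:limit} is a bounded function. So $c_T<\infty$.

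Now let $\mathcal A(w)<\infty$ and $\zeta_1(w)=T$. Let $\psi$ solve $\ddot\psi+2\dot\psi+(1-\kappa^2)\psi=X$ with $\psi(0)=\dot\psi(0)=0$. Then
\[
\xi_1\pm\xi_2=(v_1^{-1}\pm v_2^{-1})\big(\dot\psi+(1\pm\kappa)\psi\big),
\]
because both sides solve the same linear equation from zero. Hence $\dot w=\dddot\psi+P(\psi,\dot\psi,\ddot\psi)$ for a polynomial $P$. Conversely, these formulas turn any $\psi$ with a locally square integrable third derivative and $\psi(0)=\dot\psi(0)=\ddot\psi(0)=0$ into a solution of \eqref{eq:limit}.

Take a smooth $\varphi$ with values in $[0,1]$, with $\varphi(0)=0$ and $\varphi=1$ on $[T/2,\infty)$. Replace $\psi(s)$ by $\psi(s+\eta\varphi(s))$. The new solution explodes at $T-\eta$. Its control is $\dot w(s+\eta)$ on $[T/2,T-\eta)$, and we set it to zero afterwards. On $[0,T/2]$ the control converges to $\dot w$ in $L^2$ as $\eta\to0$. Its cost therefore tends to $\mathcal A(w)$.

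(c) Here $\xi_1=\xi_2$ and $\delta_1=\delta_2=\delta$. Put $k=1-\kappa$, $g=2-\kappa$ and $Y=k\xi_1$. Then
\[
\dot Y=k\delta,\qquad \dot\delta=\delta^2-g\delta-Y+\dot w.
\]
Let $r=(\delta^2+Y^2/k)^{1/2}$. While $r<g$,
\[
\frac{d}{ds}\frac{r^2}2=\delta^3-g\delta^2+\delta\dot w\le-(g-r)\delta^2+\delta\dot w\le\frac{\dot w^2}{4(g-r)}.
\]
Thus $\frac d{ds}(gr^2-\frac23r^3)\le\dot w^2/2$. An exploding path must reach $r=g$, so it costs at least $g^3/3$.

For the upper bound, steer along $\delta(s)=g^2s/2$. Then $Y=k\delta^2/g^2$ and
\[
\dot w=g^2/2+g\delta-(1-k/g^2)\delta^2.
\]
Switch the control off when this expression reaches zero. Since $k/g^2\le1/4$, the substitution $\delta=gu$ bounds the cost by
\[
g^3\int_0^{(2+\sqrt{10})/3}\left(\tfrac12+u-\tfrac34u^2\right)^2du=(0.7447\ldots)\,g^3.
\]
At the switch, $\delta>g$ and $\dot\delta=g^2/2\ge2k$. While these inequalities hold, the unforced system has $\ddot\delta=(2\delta-g)\dot\delta-k\delta\ge\delta\dot\delta/2$, so they persist. Then $\delta$ increases at rate at least $2k$ and $\dot\delta-\delta^2/4$ is nondecreasing. Hence $\delta$ explodes in finite time.

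(d) The scale function $\int_0^xe^{-2y^3/3}dy$ tends to $-\infty$ as $x\to-\infty$, and
\[
\int_0^\infty e^{-2y^3/3}\int_0^ye^{2u^3/3}\,du\,dy<\infty.
\]
By Feller's test, these two conditions imply almost sure explosion \citep[Proposition 5.5.32]{KS}. \qed

\section{Proofs of Theorems \ref{thm:cartel} and \ref{thm:rate}}

\subsection{Preliminaries}

Set $\ell=(\lambda\sigma^2)^{1/3}$ and $\theta=0$ for Theorem \ref{thm:cartel}. Set $\ell=\sigma^2$ and $\theta=1$ for Theorem \ref{thm:rate}. Define
\[
N=\frac{\sigma^2}{\lambda\ell},\qquad \nu^2=\frac{\lambda\sigma^2}{\ell^3}.
\]
In the first case $N=(\sigma/\lambda)^{4/3}$ and $\nu=1$. In the second, $N=1/\lambda$ and $\nu^2=\lambda/\sigma^4$. In both, $\nu$ is bounded, $\lambda=o(\sigma^2)$ and $\lambda N\to\theta$. Eventually, meaning far enough along the parameter sequence, $\sigma^2\le\ell\le\sigma^{4/3}$ and $N\ge1/\ell$.

Fix $T$. Uniformly over $t\le TN$, we have $\lambda_t/\lambda\to1$ and $\sigma_t/\sigma\to1$. Put $\tilde\lambda_t=\lambda_t(1-\lambda_t)$ and
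\[
I_t=\sigma^{-2}\sum_{u\le t}\tilde\lambda_u|d_{u-1}|^2,\qquad w^\sigma(t/N)=\frac1{\ell\sigma^2}\sum_{u\le t}\tilde\lambda_u\epsilon_{1,u}\epsilon_{2,u},
\]
and interpolate $w^\sigma$ linearly. The coefficient on $z_{1,u}z_{2,u}$ in $w^\sigma$ is $(1+o(1))\nu/\sqrt N$.

We use two classical facts. First, if $\nu\to\nu_0\ge0$, then $w^\sigma$ converges in distribution to $\nu_0W$, by Donsker's theorem and Doob's inequality.

The second is the moderate deviation principle \citep{Mog,BM}. Take i.i.d.\ variables with mean zero, variance one and a moment generating function that is finite near zero. Scale their interpolated partial sums by $1/N$ in time and $\nu/\sqrt N$ in space. If $\nu\to0$ and $\nu\sqrt N\to\infty$, these paths satisfy the large deviation principle in $C[0,T]$ with speed $\nu^{-2}$ and good rate function $\mathcal A$. This applies to $w^\sigma$ in Theorem \ref{thm:rate}(b), where $\nu\sqrt N=\sigma^{-2}$ and the factor $1-\lambda$ can be absorbed into $\nu$.

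The other noise terms are negligible. Let $G_T$ be the event that, for all $t\le TN$ and $i,k\in\{1,2\}$,
\begin{gather*}
\sigma^{-2}\Big|\sum_{u\le t}\tilde\lambda_ud_{i,u-1}\epsilon_{k,u}\Big|\le\sigma^{1/4}(I_t+\ell),\qquad
\Big|\sum_{u\le t}\lambda_u\epsilon_{i,u}\Big|\le\sigma^{1/4}\ell,\\
\sigma^{-2}\Big|\sum_{u\le t}\tilde\lambda_u(\epsilon_{i,u}^2-v_i\sigma_u^2)\Big|\le\sigma^{1/4}.
\end{gather*}

\begin{lemma}\label{lem:good}
Eventually $\Prob(G_T^c)\le K\exp(-\sigma^{-1/6}\nu^{-2}/K)$.
\end{lemma}

\begin{proof}
Each left side has the form $|Y_t|$. We apply the maximal inequality for nonnegative supermartingales, treating $Y$ and $-Y$ alike.

In the first case, $\exp(hY_t-Kh^2\lambda I_t)$ is a supermartingale. The choice $h=\sigma^{1/4}/(K\lambda)$ bounds the probability of a violation by $\exp(-\sigma^{1/2}\ell/(K\lambda))$.

In the second case, use $\exp(hY_t-Kh^2\lambda^2\sigma^2t)$. Since $\lambda^2N=\nu^2\ell^2$, optimizing over $h$ gives the bound $\exp(-\sigma^{-3/2}\nu^{-2}/K)$.

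In the third case, $\exp(hY_t-Kh^2\lambda^2t)$ is a supermartingale when $h\lambda$ is small. Since $\lambda t\le T$, taking $h$ to be a small multiple of $\sigma^{1/4}/\lambda$ gives $\exp(-\sigma^{1/2}/(K\lambda))$.

Finally, $1/\lambda\ge\ell/\lambda=\nu^{-2}\sigma^2/\ell^2\ge\nu^{-2}\sigma^{-2/3}$.
\end{proof}

\subsection{Leaving the Nash Equilibrium}

Define the stopping time $t_1=\inf\{t:I_t\ge\sigma^{1/3}\}$. Call a state \emph{primed} if
\[
\tfrac12v_i\sigma^2\le V_{ii}\le2v_i\sigma^2\quad(i=1,2),\qquad \sigma^{5/2}\le V_{12}\le\min_iV_{ii},\qquad |x|\le\sigma.
\]
Put $X_t=V_{12,t}/(\ell\sigma^2)$, $\xi_t=x_t/\ell$ and $\delta_t=d_t/\ell$. The next lemma is deterministic, which lets us use it both for weak limits and for large deviations.

\begin{lemma}\label{lem:leave}
For each term of the parameter sequence pick one sample path in $G_T$. Suppose that $w^\sigma\to w$ uniformly on $[0,T]$ along these paths, and let $\zeta=\zeta_\theta(w)$.
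\begin{enumerate}
\item[(a)] $|\alpha_{i,t}-\alpha^N|\to0$ uniformly over $t\le\min(t_1,TN)$.
\item[(b)] If $s\le T$ and $s<\zeta$, then eventually $t_1>sN$, and $(X_t,\xi_t,\delta_t)-(X,\xi,\delta)(t/N)\to0$ uniformly over $t\le sN$.
\item[(c)] If $\zeta<T$, then $t_1/N\to\zeta$, and eventually the state at $t_1$ is primed.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Consider a date $t\le TN$ with $I_t\le2\sigma^{1/3}$. Sum \eqref{eq:rec} over dates and use the bounds that define $G_T$. Gronwall's inequality for $V$ and the Cauchy--Schwarz inequality for $x$ give
\begin{equation}\label{eq:apriori}
|V_{12,t}|\le K\sigma^2(I_t+\ell),\qquad V_{ii,t}=(v_i+o(1))\sigma^2,\qquad |x_t|\le K\sigma\sqrt{I_t}+2\sigma^{1/4}\ell=O(\sigma^{7/6}).
\end{equation}
So $a_{i,t}$ and $d_{i,t}$ are $O(\sigma^{1/3})$, and $I_{t+1}-I_t=O(\sigma^{2/3})$. Hence $I_t\le2\sigma^{1/3}$ and \eqref{eq:apriori} hold for all $t\le\min(t_1,TN)$. This proves (a).

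(b) Let $J_t=I_t/\ell=(1+o(1))N^{-1}\sum_{u<t}|\delta_u|^2$. Uniformly over the same dates, \eqref{eq:rec}, \eqref{eq:F} and \eqref{eq:apriori} give
\begin{equation}\label{eq:euler}
\begin{split}
\delta_{i,t}&=X_t/v_i+\kappa\xi_{j,t}-\xi_{i,t}+o(|X_t|+|\xi_t|),\\
X_t&=\frac1N\sum_{u<t}\big(\delta_{1,u}\delta_{2,u}-(\theta+o(1))X_u\big)+w(t/N)+o(1+J_t),\\
\xi_{i,t}&=\frac1N\sum_{u<t}(\theta+o(1))\delta_{i,u}+o(1).
\end{split}
\end{equation}
Stop at $\min(t_1,sN)$, or earlier if $(X_t,\xi_t)$ moves more than one unit from $(X,\xi)(t/N)$. Up to that date $J_t$ is bounded, and \eqref{eq:euler} is an Euler scheme for \eqref{eq:limit} with vanishing errors. By Gronwall's inequality the distance is $o(1)$. Also $I_t=O(\ell)<\sigma^{1/3}$. So eventually we stop only at $sN$.

(c) Fix a small $\eta>0$ with $\zeta+5\eta<T$. By Lemma \ref{lem:limit}(a), choose $s_0\in(\zeta-\eta,\zeta)$ such that
\[
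M:=X(s_0)\ge\big(1+\sup\nolimits_{[0,T]}|w|\big)/\eta,\qquad|\xi(s_0)|\le\eta M.
\]
Let $t_0=\lfloor s_0N\rfloor$, which eventually precedes $t_1$ by (b). Put
\[
H_t=M+\frac1N\sum_{t_0\le u<t}X_u^2.
\]
We claim that eventually $|X_t-H_t|\le H_t/4$ for $t_0\le t\le\min(t_1,t_0+5N/M)$.

The claim holds at $t_0$ by (b). Suppose it holds before $t$. The first and third lines of \eqref{eq:euler} and Gronwall's inequality give
\[
|\xi_u|\le K(\eta M+H_u/M)\le K\eta H_u\qquad(t_0\le u\le t).
\]
Here and in the rest of this proof, constants do not depend on $\eta$ or $M$. For $t_0\le u<t$ it follows that $\delta_{1,u}\delta_{2,u}=(1+O(\eta))X_u^2$ and $|\delta_u|^2\asymp X_u^2$. In particular $J_t-J_{t_0}\asymp H_t-M$. The second line of \eqref{eq:euler} now gives
\[
X_t=M+(1+O(\eta))(H_t-M)+O(H_t/M)+O(\eta M)+o(H_t)=(1+O(\eta))H_t.
\]
For small $\eta$ this proves the claim.

Over these dates $H_{t+1}\ge H_t+H_t^2/(2N)$, and $H_t\le M+KJ_t=o(N)$. So $1/H_t$ falls by at least $1/(3N)$ per period. It starts at $1/M$ and remains positive, so $t_1\le t_0+5N/M\le t_0+5\eta N$. As $\eta$ is arbitrary, $t_1/N\to\zeta$.

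Finally, $\sigma^{1/3}/\ell\le J_{t_1}\le J_{t_0}+KX_{t_1}$ and $J_{t_0}$ is bounded. Thus $V_{12,t_1}\ge\sigma^{7/3}/K\ge\sigma^{5/2}$ eventually. The other conditions for a primed state follow from \eqref{eq:apriori}.
\end{proof}

\subsection{Reaching the Cartel Price}

On $\{t_1<\infty\}$, let $s_t=\sum_{t_1<u\le t}\lambda_u$. Fix $S\ge1$, and let $G'_S$ be the event that
\[
\sum_{t>t_1:\ s_t\le\sigma^{3/4}}\lambda_t|\epsilon_t|^2\le\sigma^{8/3}\qquad\text{and}\qquad\sum_{t>t_1:\ s_t\le S}\lambda_t|\epsilon_t|^2\le\sigma^{15/8}.
\]
By Markov's inequality, its conditional probability given the history at $t_1$ is at least $1-K\sigma^{1/12}$.

\begin{lemma}\label{lem:reach}
Suppose that the state at $t_1$ is primed and that $G'_S$ occurs. Then target prices are bounded at all dates $t\ge t_1$ with $s_t\le S$. Uniformly over such paths and over dates with $\sigma^{3/4}/2\le s_t\le S$,
\[
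\alpha_{i,t}=\alpha^C+o(1),\qquad d_{i,t}=p^C-m_{i,t}+o(1)=\Delta e^{-s_t}+o(1),\qquad V_{ii,t}=\Delta^2(e^{-s_t}-e^{-2s_t})+o(1).
\]
\end{lemma}

\begin{proof}
Let $U_t=V_tD_{t_1}/D_t$. Then $U_t=U_{t-1}+\omega_ty_ty_t^\top$, where $\omega_t=\lambda_tD_{t_1}/D_{t-1}\asymp\lambda_t$. With sums over $t_1<u\le t$, put
\[
Q_t=\sum\omega_u|d_{u-1}|^2,\qquad \rho_t=\sum\omega_u\big(2|d_{u-1}||\epsilon_u|+|\epsilon_u|^2\big).
\]
Each entry of $U_t$ is within $\rho_t$ of the corresponding entry of $U_{t_1}+\sum\omega_ud_{u-1}d_{u-1}^\top$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:rho}
\rho_t\le2\Big(Q_t\sum\omega_u|\epsilon_u|^2\Big)^{1/2}+\sum\omega_u|\epsilon_u|^2.
\end{equation}

\emph{Step 1: an averaging identity.} Let $Z_i=U_{ii}-U_{12}=(1-a_i)U_{ii}$. Fix $\eta_0\in(0,1/2)$ with $2\kappa(1+\eta_0)<1$. Suppose that at all dates from $t_1$ to $t-1$,
\begin{equation}\label{eq:region}
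0<a_i\le1+\eta_0,\qquad d_i>0,\qquad |x_i|\le2\Delta\qquad(i=1,2).
\end{equation}
In this region $\partial_aF(a,x_1,x_1)=(1-\kappa x_1/\Delta)/(1-2\kappa a)^2$ is positive and bounded. So
\[
d_i-d_j=L(a_i-a_j)+O(|x_1-x_2|),\qquad 0\le L\le K.
\]
Also $a_i-a_j=a_i(Z_j-Z_i)/U_{jj}$. The increment of $Z_i$ in one period is $\omega y_i(y_i-y_j)$. Its new value is therefore
\[
(1-h_i)Z_i+h_iZ_j+O(\omega|d||x_1-x_2|),\qquad h_i=\omega d_iLa_i/U_{jj},
\]
plus a shock term of size at most twice the increment of $\rho$. Since $U_{jj}$ is nondecreasing, $0\le h_i\le K\lambda/\sigma^2\le1$. At $t_1$ both $Z_i$ lie in $[0,K_1\sigma^2]$, where $K_1=2\max_iv_i$. Convex combinations preserve intervals, so
\begin{equation}\label{eq:Z}
-\mathcal E_t\le Z_{i,t}\le K_1\sigma^2+\mathcal E_t,\qquad \mathcal E_t=2\rho_t+K\sum\omega_u|d_{u-1}||x_{1,u-1}-x_{2,u-1}|.
\end{equation}

\emph{Step 2: dates with $s_t\le\sigma^{3/4}$.} We show by induction that
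\begin{equation}\label{eq:fast}
\sigma^{2/3}\le a_i\le1+\eta_0,\qquad U_{ii}/U_{jj}\le2+K_1^2,\qquad |x|\le\sigma^{7/10}.
\end{equation}
A primed state satisfies these bounds. Whenever they hold, \eqref{eq:F} gives $d_i=(1+o(1))a_i/(1-2\kappa a_i)$. Then \eqref{eq:region} holds, $d$ is bounded, $d_1\asymp d_2$ and $|x|=o(|d|)$.

Suppose \eqref{eq:fast} holds before $t$. Summing the increments of $x$ gives $|x_t|=O(\sigma^{3/4})$. By \eqref{eq:rho} and the definition of $G'_S$, we have $\mathcal E_t=o(\sigma^{5/2}+Q_t)$. Hence
\[
U_{12,t}\ge(\sigma^{5/2}+Q_t)/K,\qquad U_{ii,t}\asymp\sigma^2+Q_t,
\]
and so $a_{i,t}\ge\sigma^{1/2}/K$. From \eqref{eq:Z} we get $a_{i,t}\le1+o(1)$. Since $U_{jj,t}\ge v_j\sigma^2/2\ge\sigma^2/K_1$, we also get
\[
U_{ii,t}/U_{jj,t}=1+(Z_{i,t}-Z_{j,t})/U_{jj,t}\le1+K_1^2+o(1).
\]
This closes the induction.

We have shown along the way that $d_i\ge\sigma^{1/2}/K$. Once $s_t\ge\sigma^{3/4}/2$, it follows that $Q_t\ge\sigma^{7/4}/K$. Then \eqref{eq:Z} gives $a_{i,t}=1+o(1)$, and so $d_{i,t}=\Delta+o(1)$.

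\emph{Step 3: the remaining dates.} We show by induction that, for $\sigma^{3/4}/2\le s_t\le S$,
\begin{equation}\label{eq:slow}
|1-a_i|\le\eta_0,\qquad |x_i|\le2\Delta,\qquad d_i\ge e^{-S}/2.
\end{equation}
Step 2 covers $s_t\le\sigma^{3/4}$. Suppose \eqref{eq:slow} holds before a later date $t$. Then $d_1\asymp d_2$ at all dates from $t_1$ to $t-1$. Since $Q_t\ge\sigma^{7/4}/K$, both $\sigma^2$ and $\rho_t$ are $o(Q_t)$, and $U_{ii,t}\asymp Q_t$.

Let $g_t=\max_{t_1\le u\le t}|x_{1,u}-x_{2,u}|$. In the sum in \eqref{eq:Z}, the dates of Step 2 contribute $o(Q_t)$. The later dates contribute at most $Kg_{t-1}Q_t$, because $|d|\ge e^{-S}/2$ there. Therefore
\[
|1-a_{i,t}|\le o(1)+Kg_{t-1},
\]
and likewise at the earlier dates of this step. Since $|d_1-d_2|\le K(|a_1-a_2|+|x_1-x_2|)$, we obtain
\[
g_t\le o(1)+K\sum\lambda_ug_{u-1}.
\]
Gronwall's inequality gives $g_t=o(1)$, and hence $a_i=1+o(1)$ at all dates of this step through $t$.

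Now \eqref{eq:F} reads $d_i=\Delta-x_i+o(1)$. By \eqref{eq:rec}, $x_{i,t}=\Delta(1-e^{-s_t})+o(1)$ and $d_{i,t}=\Delta e^{-s_t}+o(1)$. As $\Delta>1$, this closes the induction. The intercepts $m_j-a_im_i$ are $o(1)$, and
\[
V_{ii,t}=e^{-s_t}\int_0^{s_t}e^{u}\,\Delta^2e^{-2u}\,du+o(1).\qedhere
\]
\end{proof}

\subsection{Staying at the Cartel Price}

In this subsection we assume the hypotheses of Theorem \ref{thm:cartel}. If $t^*<\infty$, choose $\chi,\iota>0$ with $\iota+\beta(1+\chi)<1$. If $t^*=\infty$, choose $0<\chi<\gamma/2-1$ and $\iota=1/2$. Let
\[
G''=\{|\epsilon_t|\le\sigma^\iota D_t^{1+\chi}\text{ for all }t<t^*\}.
\]
Then $\Prob(G'')\to1$ by a union bound and the sub-Gaussian tails. Indeed, in the first case there are $O(\sigma^{-5})$ dates, and a violation requires $|z_t|$ to exceed a fixed positive power of $1/\sigma$. In the second case $D_t=1/(1+\lambda t)$, and the probability of a violation is at most
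\[
K\sum_t\exp\big(-\sigma^{-1}(1+\lambda t)^{\gamma-2-2\chi}/K\big)\le K\lambda^{-1}e^{-1/(K\sigma)}\to0.
\]
In both cases $\sup_{t<t^*}\lambda_t/D_t\to0$.

\begin{lemma}\label{lem:stay}
There is a constant $K_2$, depending only on $\kappa$, such that the following holds eventually for each sufficiently small fixed $\eta>0$. Suppose that $G''$ occurs and that at some date $t_2$,
\[
|m_i-p^C|\le\eta,\qquad|a_i-1|\le\eta,\qquad d_i\ge\eta/4,\qquad V_{ii}\ge\eta/4\qquad(i=1,2).
\]
Then $|m_{i,t}-p^C|+|a_{i,t}-1|\le K_2\eta$ for all $t_2\le t<t^*$.
\end{lemma}

\begin{proof}
Let $\underline d_t=(\eta/4)D_t^{1+\chi}$. We prove the conclusion by induction, together with the bounds $d_{i,t}\ge\underline d_t$ and $m_{i,t}\ge p^C-\eta$. All three hold at $t_2$ if $K_2\ge2$. By \eqref{eq:rec}, $V_{ii,t}\ge(\eta/4)D_t\ge\underline d_t$ for $t\ge t_2$.

Assume the bounds at $t$, where $t+1<t^*$. We drop the date $t$, mark date $t+1$ with a prime, and write $y$ for $y_{t+1}$. For small $\eta$, the constants $K$ below depend only on $\kappa$.

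\emph{Mean prices rise.} On $G''$ we have $|\epsilon'|=o(\underline d)$. So $y_i=(1+o(1))d_i>0$ and $m_i'>m_i\ge p^C-\eta$.

\emph{The gaps stay positive.} Let $f_i=y_j-a_iy_i$ be firm $i$'s forecast error. By \eqref{eq:rec},
\[
a_i'-a_i=\frac{\lambda'y_if_i}{V_{ii}+\lambda'y_i^2},
\]
and the intercept changes by $\lambda'f_i-m_i'(a_i'-a_i)$. Since $\lambda'/V_{ii}=o(1)$, both $a_i$ and $m_i$ change by $o(1)$. Differencing the identity $(1-2\kappa\alpha_1)b(\alpha)=(1-\kappa)p^N+\kappa\alpha_0$ gives
\[
d_i'=d_i-\lambda'y_i+\lambda'\Gamma_i(y_j-a_iy_i),\qquad
\Gamma_i=\frac{\kappa}{1-2\kappa a_i'}\left(1+\frac{y_i\,(2b(\alpha_i)-m_i')}{V_{ii}+\lambda'y_i^2}\right).
\]
Here $0<\Gamma_i\le K(1+d_i/V_{ii})$, so $\lambda'\Gamma_i=o(1)$.

If $d_i\ge2\underline d$, then $d_i'\ge(1-o(1))d_i\ge\underline d\ge\underline d'$. Otherwise $\Gamma_i\le3K$, and
\[
d_i'\ge(1-\lambda'-\lambda'\Gamma_ia_i)d_i+\lambda'\Gamma_id_j-o(\lambda'\underline d)\ge\big[1-\lambda'(1+3KK_2\eta+o(1))\big]\underline d.
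\]
If $3KK_2\eta<\chi/2$, the right side is eventually at least $(1-\lambda')^{1+\chi}\underline d=\underline d'$.

\emph{The state stays near the cartel.} Write $e_i=m_i'-p^C$, so that $e_i\ge-\eta$ and $|e|\le2K_2\eta+o(1)$. By \eqref{eq:F}, the inequality $d_i'>0$ says that
\[
a_i'>\hat a_i:=\frac{x_i'-\kappa x_j'}{1+\kappa x_i'}=1+\frac{(1-\kappa)e_i-\kappa e_j}{(1-\kappa)\Delta+\kappa e_i}.
\]
Both $\hat a_i$ are positive, and $a_1'a_2'\le1$ because $V'$ is a covariance matrix. Hence
\[
1>\hat a_1\hat a_2=1+\frac{1-2\kappa}{(1-\kappa)\Delta}(e_1+e_2)+O(|e|^2),
\]
which gives $e_1+e_2\le K|e|^2$. Therefore
\[
|e|\le e_1+e_2+4\eta\le K|e|^2+4\eta,
\]
and so $|e|\le8\eta$ for small $\eta$. It follows that
\[
1-K\eta\le\hat a_i<a_i'\le1/\hat a_j\le1+K\eta.
\]
These constants do not involve $K_2$. Taking $K_2=8+K$, and then $\eta$ small, closes the induction.
\end{proof}

\subsection{Completing the Proofs}

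\begin{proof}[Proof of Theorem \ref{thm:cartel} and Theorem \ref{thm:rate}(a)]
Put $\nu_0=1$ in the case of Theorem \ref{thm:cartel}. By Skorokhod's representation theorem, we may realize the shocks for all parameter values on one space so that $w^\sigma\to\nu_0W$ locally uniformly, almost surely. It suffices to prove the claims along a subsequence of any given subsequence. We may thus assume that, almost surely and for all integers $T$ and $S$, the event $G_T$ eventually occurs, as does $G'_S$ whenever $t_1<\infty$. For Theorem \ref{thm:cartel} we assume the same of $G''$.

Let $\zeta=\zeta_\theta(\nu_0W)$. If $\zeta=\infty$, parts (a) and (b) of Lemma \ref{lem:leave} give $\tau^N/N\to\infty$. If $\zeta<\infty$, Lemmas \ref{lem:leave} and \ref{lem:reach} give $t_1/N\to\zeta$ and, eventually,
\[
t_1<\tau^N\le\tau^C\le t_1+K\sigma^{3/4}/\lambda.
\]
The last term is $o(N)$ because $\lambda N\ge\sigma^{2/3}$. This proves part (a) of both theorems.

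In Theorem \ref{thm:cartel}, $\zeta$ is finite by Lemma \ref{lem:limit}(d). Take $S$ large and $\eta=2\Delta e^{-S}$, and let $t_2$ be the last date with $s_t\le S$. By Lemma \ref{lem:reach}, the state at $t_2$ eventually meets the hypotheses of Lemma \ref{lem:stay}. The two lemmas together show that beliefs lie within $K\eta$ of $\alpha^C$ from date $t_1+K\sigma^{3/4}/\lambda$ until $t^*$. On $G''$ all shocks before $t^*$ are $o(1)$. Since $S$ is arbitrary, part (b) follows.

For part (c), write
\[
\Pibar^1_{i,t}=D_t\Pi^N+\sum_{u\le t}\lambda_u\frac{D_t}{D_u}\,p_{i,u}q_{i,u}.
\]
The weights in the sum add up to $1-D_t$. Choose $t_*$ with $t_*/N\to\infty$ and $\lambda t_*\to0$. Before $t_*$ profits are bounded, and these dates have total weight at most $\lambda t_*$. From $t_*$ until $t^*$ profits are $\Pi^C+o(1)$ by part (b). The last assertion of the theorem follows because $D_t\to0$ as $t\to\infty$.
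\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}(b)]
Here $N=1/\lambda$ and $\nu^2=\lambda/\sigma^4$. By Lemma \ref{lem:good}, $\nu^2\log\Prob(G_T^c)\to-\infty$.

\emph{Upper bound.} Let $0<c<c_T$. The set $\{w:w(0)=0,\ \mathcal A(w)\le c\}$ is compact, and none of its elements causes an explosion by time $T$. We claim that for some $r>0$, eventually every path in $G_T$ with $w^\sigma$ within $r$ of this set has $\tau^N>TN$. Otherwise we could extract paths in $G_T$ with $\tau^N\le TN$ whose inputs converge to an element of the set, contradicting parts (a) and (b) of Lemma \ref{lem:leave}. The moderate deviation upper bound now gives
\[
\limsup\nu^2\log\Prob(\tau^N\le TN)\le-c.
\]

\emph{Lower bound.} Let $c>c_T$. By Lemma \ref{lem:limit}(b), there are $w$ and $T'$ with $\mathcal A(w)<c$ and $\zeta_1(w)<T'<T$. By Lemma \ref{lem:leave}(c) and the same extraction argument, there is $r>0$ such that eventually every path in $G_T$ with $\|w^\sigma-w\|_\infty<r$ is primed at $t_1\le T'N$.

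The event that the state is primed at $t_1\le T'N$ is determined by the history at $t_1$. Given this event, Lemma \ref{lem:reach} shows that $\tau^C\le TN$ with probability tending to one. So eventually
\[
\Prob(\tau^C\le TN)\ge\tfrac12\big[\Prob(\|w^\sigma-w\|_\infty<r)-\Prob(G_T^c)\big].
\]
The moderate deviation lower bound gives $\liminf\nu^2\log\Prob(\tau^C\le TN)\ge-c$. Since $\tau^N\le\tau^C$, both limits equal $-c_T$.

\emph{Profits.} At prices $p^N+e_i$ and $p^N+e_j$, firm $i$ earns
\begin{equation}\label{eq:profit}
\Pi^N+Cp^Ne_j-Be_i^2+Ce_ie_j.
\end{equation}
Since $w^\sigma\to0$ in probability, Lemma \ref{lem:leave}(b) shows that $p_{i,t}-p^N-\epsilon_{i,t}=o(\sigma^2)$ in probability, uniformly over $t\le TN$. The weighted averages of $\epsilon_j$, $\epsilon_1\epsilon_2$ and $\epsilon_i^2-v_i\sigma^2$ have mean zero and standard deviation $O(\sigma\sqrt\lambda)=o(\sigma^2)$. The remaining term is $-Bv_i\sigma^2(1-D_t)$, and $D_{\lfloor T/\lambda\rfloor}\to e^{-T}$.
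\end{proof}

\section{Proof of Proposition \ref{prop:fail}}

Let $k_t=1+\lambda t$ and $\langle f\rangle_t=\lambda k_t^{-1}\sum_{u=1}^tf_u$. With the gain $\lambda/k_t$, a recursive average that starts at $f_0$ equals $f_0/k_t+\langle f\rangle_t$.

Fix $\vartheta\in(\gamma,1/2)$. Choose $r$ with $\lambda/r^2\to0$ and $r/\sigma^2\to0$, and put $r_t=rk_t^{-\vartheta}$. Since $\sigma_t^2\ge\sigma^2k_t^{-\gamma}$, we have $r_t=o(\sigma_t^2)$ uniformly in $t$. Call date $t$ \emph{quiet} if all four recommendations for that date are within $r_{t-1}$ of $p^N$. The two mixed targets then obey the same bound. Whether date $t$ is quiet is known at $t-1$, and date $1$ is quiet.

Let $f_u$ be martingale differences with $\Expect f_u^2\le K\sigma_u^{2n}$, where $n\in\{1,2\}$. For $u\le t$ we have $\sigma_u^2\le\sigma_t^2(k_t/k_u)^\gamma$. As $2\gamma<1$, it follows that $\Expect(\lambda\sum_{u\le t}f_u)^2\le K\lambda k_t\sigma_t^{2n}$. Doob's inequality on the blocks $2^l\le k_t<2^{l+1}$ gives
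\[
\Expect\sup_t\left(\frac{\langle f\rangle_t}{r_t\sigma_t^n}\right)^2\le\frac{K\lambda}{r^2}\sum_{l\ge0}2^{l(2\vartheta-1)}\to0.
\]
Apply this with $n=1$ to $\epsilon_{i,u}$. Apply it with $n=2$ to $\epsilon_{1,u}\epsilon_{2,u}$, to $\epsilon_{i,u}^2-v_i\sigma_u^2$, and to $(b_u-p^N)\epsilon_{i,u}\mathbb I(u\text{ is quiet})$, where $b_u$ is any recommendation or mixed target. With probability tending to one, each of these averages is $o(r_t\sigma_t^n)$ uniformly in $t$. We work on this event.

Suppose that dates $1,\dots,t$ are quiet. Then the running means of $p_j$ and $p^1_i$ are within $((1-\vartheta)^{-1}+o(1))r_t$ of $p^N$. The covariance of these two prices is $O(r_t^2)+o(r_t\sigma_t^2)=o(r_t\sigma_t^2)$. The variance of $p_i^1$ is at least $v_i\sigma_t^2/2$. So the estimated slopes are $o(r_t)$, and all recommendations for date $t+1$ are within
\[
\left(\frac{\kappa}{1-\vartheta}+o(1)\right)r_t
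\]
of $p^N$. Since $\kappa<1/2<1-\vartheta$, date $t+1$ is quiet.

By induction every date is quiet. Averaging \eqref{eq:profit}, and using that $\sigma_t$ is nonincreasing, gives
\[
\Pibar^1_{i,t}-\Pi^N\le-Bv_i\sigma_t^2\,\frac{\lambda t}{1+\lambda t}+o(\sigma_t^2)
\]
uniformly in $t$. Eventually the right side is negative for all $t\ge1/\lambda$. \qed

\end{document}
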